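# Independent Ratios Are Polynomially Slower Than Joint Ratios in Decentralized PPO

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a polynomial separation between two ways of optimizing decentralized policies in cooperative Multi-Agent Reinforcement Learning (MARL): *independent ratios*, used by IPPO and MAPPO, and *joint ratios*. Sun et al. found that joint ratios learn better in practice, and suggested that a poor decomposition of the trust region might be the cause. We show that, in the worst case, no decomposition closes the gap. In $N$-agent games with binary actions, joint ratios reach any constant total exploitability in $O(\sqrt N)$ rounds of data collection. Every algorithm that sees only the independent-ratio objectives, to any inverse-polynomial accuracy, needs $\widetilde\Omega(N^{2/3})$ rounds. This holds even with centralized coordination, randomization, and unlimited memory and computation. We also show that memoryless independent-ratio updates with a monotonic improvement guarantee need $\Theta(N)$ rounds, whereas $O(N^{5/6})$ rounds suffice without these restrictions.

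## 1 Introduction

Cooperative MARL trains a team of agents that share a reward but choose their actions separately. Two widely used methods, IPPO [2] and MAPPO [3], adapt Proximal Policy Optimization (PPO) [4] by giving each agent its own probability ratio. The alternative is to multiply these ratios into one joint ratio. A joint ratio accounts for the simultaneous updates of the other agents, while an independent ratio treats them as fixed.

Sun et al. [1] studied whether this non-stationarity can be controlled. They argued that independent ratios retain a monotonic improvement guarantee if the agents share a trust region, for example by taking a $1/N$ share each. Yet joint ratios performed better in their experiments. They named the even split as a possible cause and left the optimal decomposition open. More recently, Zhao and Li [5] showed that the joint ratio adds variance but no on-policy gradient information, and recommended against it. This leaves a basic question: if independent ratios are used as well as possible, is anything lost?

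In this paper we show that a polynomial factor is lost. We count the rounds of data collection needed before the agents' unilateral improvements sum to at most a small constant.

| Information and update rule | Rounds |
|---|---|
| Joint ratios | $O(N^{1/2})$ |
| Independent ratios, any algorithm | $\widetilde\Omega(N^{2/3})$ and $O(N^{5/6})$ |
| Independent ratios, memoryless with guaranteed improvement | $\Theta(N)$ |

Our main result is the lower bound in the second row. It concerns the information in the independent-ratio objectives, so it covers all clipping ranges, decompositions, numbers of epochs and optimizers at once.

The proof builds a game with about $\sqrt N$ stages. The way through each stage depends on the determinants of hidden orthogonal matrices of dimension about $N^{1/6}$. One round of independent ratios reveals only two matrix–vector products per matrix, and a determinant remains a fair coin until the whole matrix is known.

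## 2 Background

### 2.1 Single-State Dec-MDPs

The separation already occurs in the simplest decentralized Markov decision processes (Dec-MDPs). There is one state, and agent $i\in\{1,\dots,N\}$ chooses $a_i\in\{\pm1\}$. The shared reward $r$ is Bernoulli with unknown mean $f(a)\in[0,1]$. We call $f$ a *game*.

A decentralized policy is a vector $x\in[-1,1]^N$, under which the actions are independent with $\mathbb E a_i=x_i$. The return $J(x)=\mathbb E_x f(a)$ is multilinear. Agent $i$'s best unilateral improvement, or *gap*, is $|\partial_iJ(x)|-x_i\partial_iJ(x)$. The *total exploitability*, also called NashConv [6], is the sum of the gaps:
$$
G(x)=\max_{x'\in[-1,1]^N}\langle x'-x,\nabla J(x)\rangle .
$$
Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants whose values may change.

### 2.2 Independent and Joint Ratios

Suppose data are collected under a fully mixed policy $x$, and let $A=r-J(x)$ be the advantage. For a candidate $x'$, the independent ratios are $\lambda_i=(1+x'_ia_i)/(1+x_ia_i)$ and the joint ratio is $\Lambda=\prod_i\lambda_i$. The two surrogates are
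$$
\sum_i\mathbb E_x[\lambda_iA]=\langle x'-x,\nabla J(x)\rangle,
\qquad
\mathbb E_x[\Lambda A]=J(x')-J(x).
$$
Thus $G(x)\le\varepsilon$ says exactly that the independent surrogate promises at most $\varepsilon$ further improvement. The largest single gap would be too weak a criterion here. If the reward is an average over agents, every policy has largest gap $O(1/N)$.

### 2.3 Independent-Ratio Algorithms

IPPO and MAPPO optimize
$$
\sum_i\mathbb E_x\big[\min\big(\lambda_iA,\ \mathrm{clip}(\lambda_i,1\pm\epsilon_i)A\big)\big].
$$
The $i$-th term depends on the game only through the law of $(a_i,r)$. That law is given by $\Pr(r=1\mid a_i)=J(x)+(a_i-x_i)\partial_iJ(x)$. This motivates the following definitions.

**Definition 2.1 (Independent-ratio algorithm).** In each round, an *independent-ratio algorithm with accuracy $\delta$* chooses a policy $x$ as an arbitrary randomized function of the past. It receives $J(x)$ and every $\partial_iJ(x)$, each with an arbitrary additive error of at most $\delta$. After its last round it outputs a policy.

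**Definition 2.2 (Certified rule).** A *certified rule* is a sequence of maps $(x,J(x),\nabla J(x))\mapsto x'$, one per round, each satisfying $J(x')\ge J(x)$ for every game and every $x$.

Maximizing the independent surrogate minus a trust region penalty gives a certified rule whenever this difference is a valid lower bound on the improvement and vanishes at $x'=x$. The penalty may be divided among the agents in any way.

## 3 Round Bounds for MARL

We first give a baseline for joint ratios and a bound for certified rules. We then state the main lower bound and construct the game behind it. Finally, we show what independent ratios can gain from memory.

### 3.1 Rounds with Joint Ratios

**Proposition 3.1.** *For $\varepsilon\in(0,1]$, a joint-ratio algorithm finds $x$ with $G(x)\le\varepsilon$ in every game, with probability at least $0.99$, in $O(\sqrt N/\varepsilon)$ rounds. Each round samples $\mathrm{poly}(N/\varepsilon)$ episodes from one policy.*

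Appendix A.2 contains the proof. The algorithm runs several epochs of ascent on the joint surrogate, with a logarithmic barrier and early stopping. Its ingredients are standard, and we include it to make the comparison self-contained. It tolerates arbitrary errors of sufficiently small inverse-polynomial size, so it meets the same robustness requirement as Definition 2.1.

### 3.2 Rounds with Certified Independent Ratios

**Proposition 3.2.** *There is a constant $\varepsilon_1>0$ and, for every $N$, a linear game on which every certified rule started at $x=0$ needs at least $N/12$ rounds to reach $G(x)\le\varepsilon_1$.*

Appendix A.3 contains the proof. The order is tight: letting the agent with the largest gap play a best response is certified and takes at most $N/\varepsilon$ rounds. For certified rules, an average share of order $1/N$ per agent is therefore unavoidable on this game.

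### 3.3 A Lower Bound for All Independent-Ratio Algorithms

Proposition 3.2 leaves room for methods that take risks, use momentum, or learn a decomposition from earlier rounds. None of them can match joint ratios.

**Theorem 3.3.** *There are constants $\varepsilon_0,c>0$ such that the following holds for every fixed $d$ and all sufficiently large $N$. Consider any independent-ratio algorithm with accuracy $N^{-d}$ that uses at most*
$$
c\,N^{2/3}/\ln^{16}N
$$
*rounds. There are a game and admissible errors for which its output satisfies $G(x)>\varepsilon_0$ with probability at least $1-1/N$.*

The proof, in Appendix A.6, uses the construction of the next two subsections.

### 3.4 Transmitting a Determinant

The agents will form teams of size $m=\Theta(N)$. For a sufficiently large constant $C_1$, set
$$
L=\lceil\ln^2N\rceil,\qquad k=4\lfloor N^{1/6}/L^3\rfloor,\qquad D=C_1L^2k,
$$
$$
s=L^2,\qquad \rho=L^2\sqrt k,\qquad \mu=m^{-1/2},\qquad K=\lfloor\sqrt m/L^5\rfloor .
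$$
These choices give
$$
\mu D^2\rho^2=O(1/L). \tag{1}
$$

Write $p=(p_1,p')$ for $p\in\mathbb R^k$. For $U\in O(k)$, let $U'$ be $U$ without its first row and column. Call $U$ *regular* if $I-U'$ is invertible and $\|(I-U')^{-1}\|\le D$. For $p,q\in\mathbb R^k$ and $y\in\mathbb R$, define
$$
Q_U(p,q,y)=y^2+D^2\Big(|q-Up|^2+|q'-p'|^2+\big(q_1-y/\sqrt D\big)^2\Big).
$$

**Lemma 3.4.**

1. *A Haar-distributed $U\in O(k)$ is regular with probability at least $1-1/L$.*
2. *If $U$ is regular, then $|p|^2+|q|^2+y^2+Dp_1^2\le C\,Q_U(p,q,y)$.*
3. *If $U$ is regular, there is a point with $y=1$ and $\sqrt D\,p_1=-\det U$ at which the three squares multiplying $D^2$ vanish.*

Appendix A.4 contains the proof. The form $Q_U$ acts as a relay: a reward for increasing $p_1$ moves $y$ in the direction $-\det U$.

The relay also explains the exponent. Ignoring logarithms, a stage is worth $N^{-1/2}$ in reward and the relay has condition number $k^2$. It therefore has about $k$ directions of curvature $k^2/\sqrt N$. Random actions perturb each direction by a constant, which costs $k^3/\sqrt N$ in total. Bounded rewards thus permit $k\approx N^{1/6}$.

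### 3.5 The Hard Game

**Teams.** Take a 4-wise independent family of $O(L^2k^2)$ sign vectors in $\{\pm1\}^{Lk}$ [23]. Choose $m\in[N/50,N/40]$ divisible by its size. Form 40 teams of $m$ agents and ignore the remaining agents.

One team is the *clock*, with output $\tau=(K/m)\sum_i a_i\in[-K,K]$. The other 39 are *vector teams*, with outputs $z=\mu\sum_i a_i\sigma_i$, where $\sigma_i$ runs through the family equally often. They form 13 *registers* of three teams each. A register outputs $Z=(p,q,y)$, with $p,q\in(\mathbb R^k)^L$ and $y\in\mathbb R^L$. The $y$-team uses only the first $L$ coordinates of each $\sigma_i$.

**Stages.** Each integer $j$ is a *stage* and uses register $j\bmod13$. Only finitely many stages affect the game. Independently for each stage, draw $w_j$ uniformly from $\{\pm L^{-1/2}\}^L$ and draw $L$ independent Haar matrices $U_{j,\ell}$, each conditioned to be regular. The stage's *key* is the unit vector $v_j$ with
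$$
v_{j,\ell}=-w_{j,\ell}\det U_{j,\ell}.
$$
On the stage's register, define
$$
Q_j(Z)=\sum_{\ell}Q_{U_{j,\ell}}(p_\ell,q_\ell,y_\ell),\qquad
\phi_j(Z)=\sqrt D\sum_\ell w_{j,\ell}\,(p_\ell)_1,
$$
$$
\kappa_j=\langle v_j,y\rangle-\tfrac14\sqrt{1+|y|^2}.
$$
Split $Q_j=Q^\circ-B_j$, where $B_j(Z)=2D^2\sum_\ell\langle q_\ell,U_{j,\ell}p_\ell\rangle$. By orthogonality, $Q^\circ$ does not depend on the matrices. Also $|B_j|\le Q^\circ$.

**Switches.** Let $\theta(t)$ be $0$ for $t\le0$, be $1$ for $t\ge1$, and be $(1+e^{1/t-1/(1-t)})^{-1}$ in between. The window $\omega_{a,b}(t)=\theta(t-a+1)\theta(b+1-t)$ equals $1$ on $[a,b]$ and vanishes outside $(a-1,b+1)$. Put
$$
F_j=\omega_{-2,4}(\tau-j),\qquad X_j=\omega_{-4,6}(\tau-j),
$$
$$
\Gamma_j=1-\omega_{0,2}(\tau-j)\Big[1-\theta\big(\kappa_j/s-1+3\theta(\tau-j-1)\big)\Big].
$$
The *lock* $\Gamma_j$ is nondecreasing in $\kappa_j$. It equals $1$ if $\kappa_j\ge2s$ or $\tau-j\notin(-1,3)$. It equals $0$ if $\kappa_j\le s$ and $\tau-j\in[0,1]$.

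Cut off each vector team's output by $\tilde z=\theta(3-|z|/\rho)\,z$, and write $\tilde Z=(\tilde p,\tilde q,\tilde y)$. Define a penalty by $\psi(0)=0$ and
$$
\psi'(t)=\theta(2t/\rho-2)\big(\mu+\theta(5-t/\rho)/\rho\big).
$$
Thus $\psi=0$ on $[0,\rho]$, $\psi'\ge\mu$ beyond $1.5\rho$, and $\psi'\ge1/\rho$ on $[1.5\rho,4\rho]$.

**Reward.** Let
$$
W=\prod_{j=1}^K\Gamma_j,\qquad V=4+\frac{2\tau}K+20s\mu\sum_jF_j\,\phi_j(\tilde Z),
$$
$$
g=-\frac\tau K+WV-\frac\mu2\Big(\sum_{\text{registers}}Q^\circ(\tilde Z)-\sum_jX_jB_j(\tilde Z)\Big)-\sum_{\text{vector teams}}\psi(|z|). \tag{2}
$$
Since $\sum_i\sigma_i\sigma_i^\top=mI$, every output satisfies $|z|\le\sqrt m$, and so $\psi(|z|)\le5$. For large $N$, (1) gives $V\in[1,7]$ and $|g|\le250$. The game is $f=\frac12+g/500$, and we take $\varepsilon_0=1/25000$.

While the registers hold the right keys, $W=1$. The clock is then rewarded for advancing, and the relays pull the next registers toward their keys. Without the keys, the clock is rewarded for retreating. The next proposition says that these incentives cannot balance early, even under mixed policies.

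**Proposition 3.5.** *For large $N$ and every realization of the game, if $G(x)\le\varepsilon_0$, then $\Pr_x(\kappa_j>0)\ge1/2$ for some stage $j\in[K/2,K]$.*

Appendix A.5 contains the proof. Theorem 3.3 follows by showing that reaching such a stage takes $\Omega(Kk)$ rounds.

### 3.6 Faster Independent Ratios via Memory

**Theorem 3.6.** *For $\varepsilon\in(0,1]$, an independent-ratio algorithm with accuracy $c(\varepsilon/N)^3$ finds $x$ with $G(x)\le\varepsilon$ in every game in $O(N^{5/6}\varepsilon^{-5/3})$ rounds.*

Appendix A.7 contains the proof. The algorithm learns the interactions between agents from the errors in its own predictions. We make no claim about its running time. Together, the four bounds show that the three rows of the table are polynomially separated.

## 4 Related Work

The comparison of independent and joint ratios studied here comes from Sun et al. [1]. Li et al. [9] learn a decomposition of the trust region. HAPPO [7] and CoPPO [8] use products of ratios and so fall outside Definition 2.1. Le and Ta [10] and Zhao and Li [5] analyze the variance of such products. Our result is consistent with the gradient identity in [5], which holds at the behavior policy. The benefit of joint ratios arises in later epochs, away from that policy.

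Convergence bounds for potential games [11, 12] usually concern the largest single gap. Xiong and Singh [13] use importance sampling to reduce communication rounds. We know of no earlier lower bound that separates all independent-ratio algorithms from joint-ratio ones.

The closest analogue is the separation of first-order from higher-order nonconvex optimization by Carmon et al. [15]; see also [16] on parallel queries. Those constructions can choose any smooth function in sufficiently high dimension. Here the objective must be bounded and multilinear, and its dimension is the parameter of interest.

Several ingredients come from elsewhere:

- The hidden path against a backward slope follows Vavasis [17].
- Babichenko and Rubinstein [18] encode potential landscapes using groups of binary players.
- Hiding information in the unqueried part of a random matrix is standard in matrix–vector lower bounds [19].
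- The algebra in Lemma 3.4 is that of the Livšic characteristic function, used for the classical groups by Neretin [20].
- Proposition 3.1 combines a logarithmic barrier with sample reweighting inside a ball, as in [14].
- Theorem 3.6 is in the spirit of quasi-Newton methods based on online learning [21].

## 5 Discussions

**Decomposing the Trust Region.** Any decomposition computed from current and past independent-ratio objectives defines an independent-ratio algorithm. A better decomposition may help on particular tasks, but Theorem 3.3 prevents it from matching joint ratios in the worst case.

**Centralized Critics.** In a single-state game, a centralized state-value critic supplies only $J(x)$. The theorem therefore covers the objective of MAPPO as well as that of IPPO. A critic of joint actions supplies more information and is not covered.

**Sampling Noise.** Definition 2.1 permits arbitrary tiny errors. The theorem rules out every convergence guarantee that relies only on accurate estimates of the objectives. It does not address methods that extract extra information from the distribution of the sampling noise.

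**Remaining Gaps.** We have not determined the optimal exponent for independent ratios, which lies in $[2/3,5/6]$. The lower bounds apply to any class of Dec-MDPs containing our games, while the upper bounds are proved for single-state binary games. The separation is asymptotic and does not by itself explain results with a few dozen agents.

## 6 Conclusion

In this paper, we showed that independent ratios can require polynomially more rounds than joint ratios. The loss comes from the information their objectives discard, so no allocation of the trust region removes it. Memory recovers part of the loss, but provably not all of it.

## Appendix: Proofs

### A.1 A Common Outer Loop for the Upper Bounds

Set
$$
\beta=\frac{\varepsilon}{4N},\qquad \eta=\frac{\varepsilon}{200\sqrt N},\qquad H(x)=\beta\sum_i\ln(1-x_i^2),\qquad \Phi=J+H.
$$
Given a base policy $b\in(-1,1)^N$, put $\nu_i=1-b_i^2$ and use coordinates $u_i=(x_i-b_i)/\sqrt{\nu_i}$. The joint ratio is
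$$
\Lambda_u(a)=\prod_i\big(1+u_i(a_i-b_i)/\sqrt{\nu_i}\big),
$$
and $J=\langle f,\Lambda_u\rangle$ in $L^2$ of the base policy. For complex $u$, we have $\|\Lambda_u\|^2=\prod_i(1+|u_i|^2)\le e^{|u|^2}$. Cauchy's estimates then give
$$
\|\partial_e\Lambda_u\|\le C,\qquad \|\partial_e\partial_{e'}\Lambda_u\|\le C \tag{3}
$$
for unit vectors $e,e'$ and $|u|\le2$.

A *phase* starts from $b$ with $\Phi(b)\ge0$. It returns $x\in(-1,1)^N$ with $|u|\le1$, together with one of two guarantees:

- (i) $\Phi(x)\ge\Phi(b)+\eta/5$;
- (ii) $\Phi(x)\ge\Phi(b)-\eta$ and $|\nabla_u\Phi(x)|\le3\eta$.

**Lemma A.1.** *A policy with $G\le\varepsilon$ can be found with $O(1/\eta)$ phases, each followed by at most one estimate of $\nabla J$ with error $\varepsilon/(2\sqrt N)$ per coordinate.*

*Proof.* Start at $b=0$. After outcome (i), take $x$ as the new base. After outcome (ii), estimate $\nabla J(x)$. If some estimated gap is at least $2\varepsilon/\sqrt N$, move that agent halfway to the corresponding action and take the result as the new base. This raises $\Phi$ by at least $\varepsilon/(2\sqrt N)-\beta\ln2\ge2\eta$. Otherwise, output $x$.

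Each change of base gains at least $\eta/5$, and $\Phi\le1$. Hence there are $O(1/\eta)$ phases.

At the output, every gap is at most $3\varepsilon/\sqrt N=12\sqrt N\beta$. Consider an agent whose gap is $\beta+\gamma_i$ with $\gamma_i>0$. By symmetry assume $\partial_iJ>0$. Then
$$
(1-x_i^2)\,\partial_i\Phi=(1+x_i)\gamma_i+(1-x_i)\beta. \tag{4}
$$
Let $\eta_i=\sqrt{\nu_i}\,|\partial_i\Phi|$, so that $\sum_i\eta_i^2\le9\eta^2$.

If $1-x_i^2\le2\nu_i$, the AM–GM inequality in (4) gives $\gamma_i\le\eta_i^2/(2\beta)$.

Otherwise, $1-x_i^2\le\nu_i+2\sqrt{\nu_i}|u_i|$ implies $1-x_i^2\le4\sqrt{\nu_i}|u_i|$. Now (4) gives $\min(\gamma_i,\beta)\le2\eta_i|u_i|$, and so $\gamma_i\le24\sqrt N\eta_i|u_i|$.

Summing and applying Cauchy–Schwarz,
$$
G(x)\le N\beta+\frac{9\eta^2}{2\beta}+72\sqrt N\eta\le\varepsilon.\qquad\blacksquare
$$

### A.2 Proof of Proposition 3.1

We implement a phase with one batch from $b$. Gradients are taken in $u$. By (3), $r\nabla\Lambda_u(a)$ is an unbiased estimate of $\nabla J(u)$ with second moment $O(N)$. Using a fresh part of the batch for each step, we obtain an estimate $\hat g$ with error at most $\eta/10$. By Chebyshev's inequality, polynomial batches make all estimates in the run accurate with the required probability.

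Start at $u=0$. For a large constant $C_2$, repeatedly replace $u$ by
$$
u^+=\arg\max_{u'}\ \langle\hat g,u'\rangle+H(u')-\tfrac{C_2}2|u'-u|^2 .
$$
Write $\Delta=u^+-u$. While $\Phi(u)\ge0$, we have $H(u^+)-H(u)\le-H(u)\le1$. Hence $\frac{C_2}{2}|\Delta|^2\le|\hat g||\Delta|+1$, and $|\Delta|\le1/2$ for large $C_2$.

Optimality gives $\hat g+\nabla H(u^+)=C_2\Delta$. Concavity of $H$ and (3) yield
$$
\Phi(u^+)-\Phi(u)\ge\tfrac{C_2}2|\Delta|^2-\tfrac\eta{10}|\Delta|,\qquad
|\nabla\Phi(u^+)|\le2C_2|\Delta|+\tfrac\eta{10}.
$$
If $C_2|\Delta|\le\eta$, stop with outcome (ii). Otherwise the step gains at least $0.4\eta|\Delta|$. Stop with outcome (i) once the total path length reaches $1/2$. This takes $O(1/\eta)$ steps and keeps $|u|\le1$.

For the extra estimate in Lemma A.1, collect a batch from $(1-1/N)x$. Every unilateral deviation from $x$ has joint ratio $O(N)$ against this policy, so a polynomial batch suffices. ∎

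### A.3 Proof of Proposition 3.2

We use Kontorovich's inequality [22]: two product measures whose marginals have total variation distances $d_i$ are at total variation distance at least $c\min\{1,(\sum_id_i^2)^{1/2}\}$.

Let $f_0=\frac12+\frac\alpha N\sum_ia_i$ for a small constant $\alpha\le1/4$. Consider an update $x\to x'$ on this game, and put $\Delta=\sum_i(x_i'-x_i)_+\le2N$.

Suppose $\Delta\ge6$. Split the agents into two sets that each contribute at least $\Delta/3$. On each set, take the indicator of an event attaining the total variation distance, and center it under $x$. This gives functions $h_1,h_2\in[-1,1]$ of disjoint sets of actions. Both have mean zero under $x$ and mean at least $c\min\{1,\Delta/\sqrt N\}$ under $x'$.

The game $f_0-h_1h_2/4$ has the same value and gradient at $x$ as $f_0$, so the rule makes the same update on it. Certification requires
$$
\frac{\alpha\Delta}N\ge\frac{c^2}4\min\Big\{1,\frac{\Delta^2}N\Big\}.
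$$
This is impossible for $6\le\Delta\le2N$ when $\alpha<c^2/8$.

Thus $\sum_ix_i$ grows by less than $6$ per round. On $f_0$, the condition $G(x)\le\alpha/2$ requires $\sum_ix_i\ge N/2$. Take $\varepsilon_1=\alpha/2$. ∎

### A.4 Proof of Lemma 3.4

Write
$$
U=\begin{pmatrix}u_{11}&u_{12}\\u_{21}&U'\end{pmatrix},\qquad M=(I-U')^{-1}.
$$

**Part 1.** Negating the first row leaves $U'$ unchanged, so we may take $U$ Haar in $SO(k)$. For even $k$, the eigenangles have one-point density [24]
$$
\frac1{2\pi}\Big(k-1+\frac{\sin((k-1)t)}{\sin t}\Big)\le k.
$$
Let $E$ be the event that no eigenangle is within $1/(4Lk)$ of zero. Then $\Pr(E)\ge1-1/(2L)$.

On $E$, the matrix $P=(I-U)^{-1}$ has norm $O(Lk)$. Integrating the density gives $\mathbb E[\|P\|_F^2\mathbf 1_E]=O(Lk^2)$. By conjugation invariance, $\mathbb E[|Pe_1|^2\mathbf 1_E]=O(Lk)$. Markov's inequality now shows that, with probability at least $1-1/L$, both $E$ and $|Pe_1|^2=O(L^2k)$ hold.

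Since $P+P^\top=I$, we have $P_{11}=1/2$ and $P_{12}=-P_{21}^\top$. The block inverse formula gives $M=P_{22}-2P_{21}P_{12}$, whose norm is $O(L^2k)$.

**Part 3.** Let $S=u_{11}+u_{12}Mu_{21}$, so that $\det(I-U)=(1-S)\det(I-U')$. If $\det U=-1$, then $1$ is an eigenvalue because $k$ is even, and hence $S=1$. Negating the first row negates both $S$ and $\det U$. Therefore $S=-\det U$ in all cases.

We have $U(1,Mu_{21})=(S,Mu_{21})$. The required point is $p=SD^{-1/2}(1,Mu_{21})$, $q=Up$, $y=1$.

**Part 2.** Orthogonality and $U'M=M-I$ give
$$
M^\top u_{12}^\top u_{12}M=M+M^\top-I.
$$
Thus $|u_{12}M|^2\le2D$. Symmetrically, $|Mu_{21}|^2\le2D$.

Normalize $Q_U(p,q,y)=1$ and put $e=p'-(Up)'$. Then $|y|\le1$, $|e|\le2/D$ and $|(Up)_1|\le3/\sqrt D$. The identities
$$
p'=M(u_{21}p_1+e),\qquad (Up)_1=Sp_1+u_{12}Me
$$
give $|p_1|=O(D^{-1/2})$, and then $|p'|=O(1)$. Finally, $|q|\le|p|+1/D$. ∎

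### A.5 Proof of Proposition 3.5

We work with $g$, whose total exploitability at $x$ is at most $1/50$. Bars denote means under $x$. A quantity is *negligible* if it is $N^{-\omega(1)}$.

By Hoeffding's inequality, outside an event of negligible probability we have $|\tau-\bar\tau|\le0.1$, $|y-\bar y|\le L$ for each $y$-team, and $|z-\bar z|\le\rho/L$ for each vector team. Call such outcomes *typical*. All integrands below are polynomially bounded, so we omit the negligible contribution of other outcomes.

On typical outcomes, each register is affected by only one stage, namely its stage $j$ with $\bar\tau-j\in[-5.5,7.5)$. Call the register *active* if $\bar\tau-j\in[-3.5,5.5]$; then $X_j=1$. Otherwise call it *idle*; then $F_j=0$ and $\Gamma_j=1$.

**Step 1: From gaps to expected gradients.** By (1), the quadratic terms in (2) and the last term of $V$ have gradients $O(1/(L\rho))$ and Hessians $O(1/(L\rho^2))$ in the vector outputs. The penalty has Hessian $O(\rho^{-2})$, and $|\sigma_i|^2\le Lk$. For a $y$-team, $|\sigma_i|^2=L$, so the second derivative of $W$ along $\sigma_i$ is $O(L/s)$. Altogether, the second derivative of $g$ along any $\sigma_i$ is $O(1/L)$.

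For a vector team, put $h=\mathbb E\nabla_zg$. Taylor's theorem in $a_i$ gives
$$
\partial_i\,\mathbb E_xg=\mu\langle\sigma_i,h\rangle+O(1/(Lm)).
$$
Let $\mathcal Z$ be the convex set of attainable means of this team. Its agents' gaps sum to at most $1/50$, so
$$
\langle z'-\bar z,h\rangle\le1/25\qquad\text{for all }z'\in\mathcal Z. \tag{5}
$$
Similarly, $\partial_\tau^2g=O(1)$ and $K^2/m=o(1)$ give
$$
(\tau'-\bar\tau)\,\mathbb E\partial_\tau g\le1/25\qquad\text{for all }\tau'\in[-K,K]. \tag{6}
$$

By 4-wise independence and Hölder's inequality, the support function of $\mathcal Z$ satisfies $\mu\sum_i|\langle\sigma_i,w\rangle|\ge\sqrt{m/3}\,|w|$. Hence $\mathcal Z$ contains the centered ball of radius $\sqrt m/2$.

Suppose $|e|\le\sqrt m/2$ and $|e|,|\bar z|\le M$, and put $t=\sqrt m/(4M)$. Then $\bar z+t(e-\bar z)\in\mathcal Z$. This follows from convexity if $t\le1$, and from the norm bound $2tM=\sqrt m/2$ if $t>1$. By (5),
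$$
\langle e-\bar z,h\rangle\le\mu M/6. \tag{7}
$$

We also need one observation about the locks. The function $\kappa_j$ is concave and $\frac54$-Lipschitz, and $\kappa_j(10sv_j)\ge7s$. On typical outcomes,
$$
\langle10sv_j-\bar y,\nabla\kappa_j(y)\rangle\ge7s-\kappa_j(y)-2L.
$$
This is positive wherever $\partial W/\partial\kappa_j\ne0$. Therefore
$$
\langle10sv_j-\bar y,\nabla_yW\rangle\ge0. \tag{8}
$$

**Step 2: The cutoffs are inactive.** Suppose a vector team has $M=|\bar z|>1.6\rho$. Take $e=10sv_j$ for a $y$-team and $e=0$ otherwise. Differentiate $g$ along $e-\bar z$ at a typical outcome.

The penalty contributes at least $M\psi'(|z|)/2$. The locks contribute a nonnegative amount, by (8). The terms involving $\tilde z$ contribute $O(M/(L\rho))$, and nothing if $|z|\ge3\rho$. The total is at least $\mu M/2$, contradicting (7).

Thus $|\bar z|\le1.6\rho$ for every vector team, and $\tilde z=z$ on typical outcomes.

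**Step 3: The registers are small.** Fix a register with stage $j$, and put
$$
\bar Q=\bar X_jQ_j+(1-\bar X_j)Q^\circ .
$$
Since $Q^\circ\ge Q_j/2$, Lemma 3.4 gives $\bar Q(Z)\ge c|Z|^2$ and $|\phi_j(Z)|\le C\sqrt{Q_j(Z)}$. We use the same symbol for a quadratic form and its symmetric bilinear form.

The register's expected gradient $h$ acts on a direction $\hat Z=(\hat p,\hat q,\hat y)$ by
$$
\langle\hat Z,h\rangle=\mu\big[-\bar Q(\bar Z,\hat Z)+b\,\phi_j(\hat Z)+\langle\zeta,\hat y\rangle\big]-\Big\langle\hat Z,\mathbb E\nabla\sum\psi(|z|)\Big\rangle, \tag{9}
$$
where
$$
b=20s\,\mathbb E[WF_j],\qquad
\zeta=\mu^{-1}\mathbb E\Big[V\frac{\partial W}{\partial\kappa_j}\nabla\kappa_j\Big].
$$
Let $t_j=\mu^{-1}\mathbb E[V\,\partial W/\partial\kappa_j]\ge0$. Then $|\zeta-t_jv_j|\le t_j/4$.

Applying part 3 of Lemma 3.4 to each relay gives a linear map $\hat y\mapsto Z^*(\hat y)$, with $y$-component $\hat y$, such that
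$$
Q_j(Z,Z^*(\hat y))=\langle y,\hat y\rangle,\qquad
\phi_j(Z^*(\hat y))=\langle v_j,\hat y\rangle,\qquad
|Z^*(\hat y)|\le C|\hat y|. \tag{10}
$$

Use (9) with $\hat Z=e-\bar Z$, where $e=Z^*(10sv_j)$ for an active register and $e=0$ for an idle one. The penalty contributes a nonnegative amount, because this direction points inward for any team with $|z|\ge\rho$. So does $\zeta$, by (8). Summing (7) over the three teams of an active register gives
$$
Q_j(\bar Z)-Cs\sqrt{Q_j(\bar Z)}\le C\Big(s+\sqrt{Q_j(\bar Z)}\Big).
$$
For an idle register, the same argument gives $\bar Q(\bar Z)\le C\sqrt{\bar Q(\bar Z)}$. Hence
$$
\bar Q(\bar Z)=O(s^2)\ \text{ if active},\qquad \bar Q(\bar Z)=O(1)\ \text{ if idle}. \tag{11}
$$

**Step 4: The relays produce the keys.** By (11), $|\bar Z|=O(s)=o(\rho)$. The penalty therefore vanishes on typical outcomes, and (5) gives $|h|=O(\mu)$.

For an active register, insert $\hat Z=Z^*(\hat y)$ into (9). By (10), $|\bar y-bv_j-\zeta|=O(1)$. Thus
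$$
\langle v_j,\bar y\rangle\ge b+\tfrac34t_j-O(1),\qquad |\bar y|\le b+\tfrac54t_j+O(1).
$$
On typical outcomes, it follows that
$$
\kappa_j\ge\tfrac34b+\tfrac13t_j-2L. \tag{12}
$$
In particular, $\kappa_j\ge-s$. Also $t_j\le9s$, since otherwise (12) gives $\kappa_j>2s$, which makes $t_j$ negligible.

**Step 5: The clock is near its end.** The function $W$ depends only on the clock and the $y$-teams, while $\phi_j$ depends only on a $p$-team. The form $B_j$ is bilinear in two different teams. Independence gives
$$
\mathbb E\partial_\tau g=\frac{2\bar W-1}K+\mathbb E[V\partial_\tau W]
+20s\mu\sum_j\mathbb E[WF_j']\,\phi_j(\bar Z)+\frac\mu2\sum_j\mathbb E[X_j']\,B_j(\bar Z).
$$

Only active registers contribute to the third term, which is $O(\mu s^2)$ by (11).

Only idle registers contribute to the fourth. On $(0,1)$ we have $\theta'=\theta(1-\theta)(t^{-2}+(1-t)^{-2})$. Hence $|X_j'|\le2L^2(1-X_j)$ up to a negligible error. Moreover,
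$$
(1-\bar X_j)|B_j(\bar Z)|\le(1-\bar X_j)Q^\circ(\bar Z)\le\bar Q(\bar Z)=O(1).
$$
The fourth term is thus $O(\mu L^2)$. Since $1/K\ge\mu L^5$, the third and fourth terms are both $o(1/K)$.

Now consider $\partial_\tau\Gamma_j$ when $\kappa_j\ge-s$. The rising edge of its window contributes a nonpositive amount. On the falling edge, the square bracket in $\Gamma_j$ vanishes. The remaining contribution is at most $Cs\,\partial\Gamma_j/\partial\kappa_j$. By Step 4,
$$
\mathbb E[V\partial_\tau W]\le Cs\mu\sum_jt_j=O(\mu s^2)=o(1/K).
$$

Suppose $\bar W\le1/4$. Then $\mathbb E\partial_\tau g\le-1/(3K)$. Also $\bar\tau\ge-1$, because $W=1$ for $\tau\le0$. Taking $\tau'=-K$ contradicts (6).

Hence $\bar W>1/4$. Every stage with $\bar\tau-j\in[-1.5,3.5]$ has $F_j=1$ typically, so $b\ge4s$, and (12) gives $\kappa_j>2s$. Thus $W=1$ and $\partial_\tau W=0$ on typical outcomes, and $\mathbb E\partial_\tau g\ge1/(2K)$. Taking $\tau'=K$ in (6) gives $\bar\tau\ge0.9K$. The stage $j=\lfloor\bar\tau\rfloor$ has the required property. ∎

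### A.6 Proof of Theorem 3.3

Draw the game at random, and let the algorithm use $T<Kk/312$ rounds. Note that $Kk=\Theta(N^{2/3}/L^8)$.

Say that a policy $x$ *opens* stage $j$ if $\Pr_x(\kappa_j>0)\ge e^{-L/64}$. Say that it *touches* the 13 stages with $\bar\tau-j\in[-5.5,7.5)$. A stage is *spent* once it has been touched in $k/4$ rounds.

**The frontier.** Maintain an integer $n$, initially $0$. After each round, as long as one of the stages $n+1,n+2,n+3$ is spent, advance $n$ to the first such stage. Each advance is by at most three and ends at a different spent stage. At all times, therefore,
$$
n\le3\cdot\frac{13T}{k/4}<\frac K2. \tag{13}
$$

**Simulated answers.** Given a query $x$, modify (2) in two ways. Replace $\kappa_j$ by $0$ for every $j>n$, and delete $X_jB_j$ for every stage that $x$ does not touch. Answer with the exact value and gradient at $x$ of the corresponding modified game.

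In the modified game, $W=0$ whenever $\tau\ge n+1$, because the lock of stage $\lfloor\tau\rfloor$ vanishes. For $\tau<n+1$, we have $F_j=0$ whenever $j>n+3$. So $WV$ involves only the keys $v_j$ with $j\le n$ and the vectors $w_j$ with $j\le n+3$.

The matrices enter elsewhere only through
$$
\mathbb E_x[X_jB_j(\tilde Z)]=2D^2\,\mathbb E_x[X_j]\sum_\ell\big\langle\mathbb E_x\tilde q_\ell,\ U_{j,\ell}\,\mathbb E_x\tilde p_\ell\big\rangle .
$$
The three expectations on the right depend on disjoint teams. The value and all $N$ partial derivatives of this expression are therefore determined by $x$ and the products
$$
U_{j,\ell}\,\mathbb E_x\tilde p_\ell,\qquad U_{j,\ell}^\top\,\mathbb E_x\tilde q_\ell.
$$
Thus a round uses two matrix–vector products for each matrix of a touched stage.

**Stages beyond the frontier stay closed.** Fix $j\in\{1,\dots,K\}$ and one of the $T+1$ policies, counting the output. We bound the probability that $j>n$ at that time and the policy opens $j$.

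Condition on the algorithm's random seed and on all other stages. Replace the matrices of stage $j$ by unconditioned Haar matrices. By Lemma 3.4, probabilities under the original law are at most $(1-1/L)^{-L}\le4$ times those under the new law. If $j>n$, there are two cases.

- If $j>n+3$, the run so far has not used $w_j$. Hence $v_j$ is conditionally uniform.
- If $j\le n+3$, stage $j$ is not spent, so each of its matrices has been used in fewer than $k/2$ products. Condition on these products and on $w_j$. By Haar invariance, applied after each query, the matrices remain independent. Each is fixed on a subspace of dimension less than $k/2$ and is a uniformly random isometry between the orthogonal complements of that subspace and its image. Composing with a reflection of the complement flips the determinant. So the determinants are independent fair signs, and $v_j$ is again uniform.

For fixed $y$ and uniform $v_j\in\{\pm L^{-1/2}\}^L$, Hoeffding's inequality gives $\Pr(\kappa_j>0)\le e^{-L/32}$. By Markov's inequality, the policy opens $j$ with probability at most $e^{-L/64}$.

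A union bound shows that, except with probability $4K(T+1)e^{-L/64}\le1/N$, none of the policies opens a stage in $\{n+1,\dots,K\}$.

**The answers are admissible.** Suppose $\kappa_j\le s$ for all $j\in\{n+1,\dots,K\}$. Then replacing these values by $0$ does not change $W$. Indeed, both versions vanish if $\tau\ge n+1$, and the square bracket in each affected lock equals $1$ if $\tau<n+1$.

Changing one action changes each $\kappa_j$ and $\tau$ by $o(1)$. So if $x$ opens no stage beyond the frontier, the true and modified games agree outside an event of negligible probability. This holds under $x$ and under every unilateral deviation from $x$. The simulated value and gradient are therefore within $N^{-d}$ of the true ones for large $N$.

Give the simulated answer whenever it is admissible, and the true answer otherwise. With probability at least $1-1/N$, this run equals the simulated run and, by (13), its output opens no stage in $[K/2,K]$. Proposition 3.5 then gives $G(x)>\varepsilon_0$. Averaging over the random game yields a fixed game with the same failure probability. ∎

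### A.7 Proof of Theorem 3.6

We implement a phase of Appendix A.1 in $O(\eta^{-2/3})$ rounds. Gradients are taken in $u$. First assume exact answers, and put $R=\eta^{2/3}$.

Maintain a model $\hat f$ in $L^2$ of the base policy, initially $0$. Let $\hat J(u)=\langle\hat f,\Lambda_u\rangle$ and $E=J-\hat J$. Query $u=0$. At the current, already queried point $u$, form the prediction
$$
P(u')=\hat J(u')+E(u)+\langle\nabla E(u),u'-u\rangle .
$$
Choose $u'$ to maximize $P(u')+H(u')-\eta|u'-u|$ over policies with $|u'-u|\le R$. The barrier keeps the maximizer inside the cube. Query $u'$, and call the round a *surprise* if
$$
|J(u')-P(u')|>\eta R/2\qquad\text{or}\qquad|\nabla J(u')-\nabla P(u')|>\eta .
$$

**Surprises.** The first discrepancy is the inner product of $f-\hat f$ with
$$
\Lambda_{u'}-\Lambda_u-\langle\nabla\Lambda_u,u'-u\rangle,
$$
which has norm $O(R^2)$ by (3). The second is its inner product with $\partial_e\Lambda_{u'}-\partial_e\Lambda_u$ for a known unit vector $e$. This function has norm $O(R)$.

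Either way, a surprise identifies a unit vector $\xi\in L^2$ with $\langle f-\hat f,\xi\rangle\ge c\eta/R$. Add $(c\eta/R)\xi$ to $\hat f$ and remain at $u$. This lowers $\|f-\hat f\|^2$ by at least $(c\eta/R)^2$. Since $\|f\|\le1$, a phase has $O(R^2/\eta^2)$ surprises.

**Other rounds.** Move to $u'$. If $|u'-u|=R$, then $\Phi$ rises by at least $\eta R/2$. After $\lfloor1/R\rfloor$ such moves, stop with outcome (i).

If $|u'-u|<R$, optimality gives $|\nabla(P+H)(u')|\le\eta$. Hence $|\nabla\Phi(u')|\le2\eta$ and $\Phi(u')\ge\Phi(u)-\eta R/2$. Stop with outcome (ii). All points visited satisfy $|u|\le1$.

With accuracy $c(\varepsilon/N)^3$, each measured discrepancy is off by at most $\eta R/100$. The slack in outcomes (i) and (ii) absorbs this error, and surprises still identify $\xi$ with a smaller constant.

A phase takes $O(1/R+R^2/\eta^2)=O(\eta^{-2/3})$ rounds. Lemma A.1 gives a total of $O(\eta^{-5/3})=O(N^{5/6}\varepsilon^{-5/3})$. ∎
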